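# A Short Proof of a Corrected Reduction Theorem for Conservative Sparsification

Claude

*Autonomous unpublished manuscript*

***Abstract*— Conservative Sparsification (CS) deletes links from a Gaussian information matrix without making the estimate overconfident. The main theorem of Vial, Durrant-Whyte and Bailey states that the CS optimum can be recovered from a reduced problem on a subset of the states, whenever that problem is feasible. Their second theorem states that it is feasible on the Markov blanket. A five-state example shows that both statements are false as printed. We prove both conclusions under the hypothesis that the neighbours of each connected group of omitted states form a clique in the sparsified graph. The proof is one orthogonal projection and uses no duality. No weaker hypothesis on the subset and the sparsified graph alone is sufficient.**

## I. Introduction

The inverse covariance $Y$ of a Gaussian distribution is its information matrix. The nonzero off-diagonal entries of $Y$ are the links of a graph on the states, and an estimate with few links is cheap to store. In Simultaneous Localisation and Mapping (SLAM), marginalising old poses keeps creating links, so a filter needs a safe way to delete them.

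Vial, Durrant-Whyte and Bailey [1] proposed Conservative Sparsification (CS) for this purpose. Among the information matrices $X\preceq Y$ with prescribed zeros, CS selects the closest to $Y$ in Kullback-Leibler Divergence (KLD). To lower the cost, they marginalise onto a set of states containing the deleted links, called a *cut*. They solve a reduced problem there and lift its solution back. This rests on two claims.

- **Optimality** [1, Theorem 1]. For any cut whose reduced problem is feasible, the lifted solution is optimal for the full problem.
- **Feasibility** [1, Theorem 2]. The reduced problem is feasible if the cut contains the Markov blanket of the deleted links.

**Neither claim can be proved as printed, because both are false, even when the cut is the Markov blanket.** This paper gives a short proof of a corrected statement: both conclusions hold when the cut is *collapsible*, the clique condition in the abstract. Given only the cut and the sparsified graph, this condition is also necessary for either guarantee. For every cut, a feasible reduced problem still yields a sparse and conservative estimate.

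The idea of the proof is that the discarded information $Y-X$ is a Gram matrix. On a collapsible cut, the part of it spanned by the omitted states can be returned to $X$ without creating a link. An optimal $X$ therefore discards nothing outside the cut.

Section II reviews earlier work. Section III defines the two problems and describes the results, and Section IV gives the counterexample. The theorems are stated and proved in the Appendix.

## II. Background and Related Work

### A. Consistent Sparsification

The Sparse Extended Information Filter of Thrun et al. [2] removes weak links, but can become overconfident [3]. CS excludes this through the constraint $X\preceq Y$, meaning that $Y-X$ is positive semidefinite. Later conservative methods were developed for pose graphs [4], [5] and for decentralised fusion [6].

The argument in [1] for the reduction sets out to verify the Karush-Kuhn-Tucker (KKT) conditions. We know of no other proof and of no earlier correction.

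### B. Collapsibility

Kjærulff [7] showed that the divergence caused by removing a link can be computed locally in a junction tree. The graph condition used here is due to Asmussen and Edwards [8], and was extended by Frydenberg [9]. It determines when fitting a graphical model commutes with marginalisation. These results do not involve the constraint $X\preceq Y$.

### C. Splitting Semidefinite Matrices

Our projection computes the shorted operator of Krein and Anderson [10], also called the generalised Schur complement. Splitting a sparse semidefinite matrix across a clique in this way is the basic step of chordal decomposition, due to Griewank and Toint [11] and Agler et al. [12]. A cycle with one reversed sign is the standard obstruction in that theory and in matrix completion [13].

These tools are classical. The contribution here is to apply them to the discarded information $Y-X$.

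## III. Reduction of Conservative Sparsification

### A. Problem Statement

All matrices are real. Let $Y\succ0$ be a symmetric matrix on the states $\{1,\dots,n\}$. Its graph $\Gamma$ has a *link* $\{i,j\}$ whenever $i\ne j$ and $Y_{ij}\neq0$.

Let $\mathcal I$ be the set of links to be deleted, and let $\mathcal J$ be the set of all non-links. Pairs in $\mathcal I\cup\mathcal J$ are *forbidden*. The other pairs are the edges of the *sparsified graph* $H$.

The *full problem* is

$$
\begin{aligned}
\text{minimise}\quad & f_Y(X)=\operatorname{tr}(XY^{-1})-\log\det X\\
\text{subject to}\quad & 0\prec X\preceq Y,\qquad X_{ij}=0\ \text{ for forbidden }\{i,j\}.
\end{aligned}
\tag{1}
$$

The cost is twice the KLD, up to an additive constant. The problem is always feasible, since $X=\lambda_{\min}(Y)I$ satisfies the constraints.

### B. Reduced Formulation

A *cut* is a nonempty set $R$ of states containing both ends of every link in $\mathcal I$. The *Markov blanket* consists of those ends and all their neighbours in $\Gamma$. Listing $R$ first, write

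$$
Y=\begin{bmatrix}A_{11}&A_{12}\\A_{12}^T&A_{22}\end{bmatrix},\qquad
W=A_{12}A_{22}^{-1}A_{12}^T,\qquad S=A_{11}-W.
$$

The *reduced problem* of [1] is

$$
\begin{aligned}
\text{minimise}\quad & f_S(G)=\operatorname{tr}(GS^{-1})-\log\det G\\
\text{subject to}\quad & 0\prec G\preceq S,\qquad G_{ij}=-W_{ij}\ \text{ for forbidden }\{i,j\}\subseteq R,
\end{aligned}
\tag{2}
$$

and the *lift* of $G$ is

$$
\begin{bmatrix}G+W&A_{12}\\A_{12}^T&A_{22}\end{bmatrix}.
\tag{3}
$$

Each problem has a unique optimum whenever it is feasible. Indeed, its feasible set is convex and bounded, and its cost is strictly convex and tends to infinity as the determinant tends to zero.

### C. Problem Reduction

Call a symmetric matrix *local* if it agrees with $Y$ outside the $R\times R$ block. For every cut, the reduced problem is the full problem restricted to local matrices (Lemma 1). The question is whether this restriction loses anything.

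*Definition:* A cut $R$ is *collapsible* if, for each connected component $C$ of $H-R$, the neighbours of $C$ in $R$ form a clique of $H$. Equivalently, no component is adjacent to both members of a forbidden pair in $R$.

The Appendix proves the following.

- On a collapsible cut, the reduced problem is feasible and its optimum lifts to the full optimum (Theorem 1).
- If a chordless cycle of $\Gamma$ passes through a deleted link and leaves the cut, each conclusion fails for some $Y$ with graph $\Gamma$ (Theorem 2).
- Collapsibility is therefore the exact condition on $H$ and $R$ (Corollary 1).
- If $\Gamma$ is chordal, both conclusions hold on the Markov blanket (Corollary 2).

Theorem 1 gives two ways to repair the method on an arbitrary graph.

*1) Enlarge the cut:* Every cut has a unique smallest collapsible superset [14], which can be found in $O(nm)$ time on a graph with $m$ edges [15]. Reducing to that set solves (1) exactly. In the worst case the set contains every state.

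*2) Allow fill-in on the rim of the blanket:* Lemma 1 and Theorem 1 hold, with the same proofs, when $\mathcal J$ is any set of non-links. Let the *rim* be the states of the blanket that are not ends of deleted links, and remove from $\mathcal J$ all pairs inside the rim. This amounts to dropping the constraints [1, Eqn. 8]. Omitted states meet the blanket only in the rim, which now contains no forbidden pair, so the blanket is collapsible. The reduction is then exact for the version of (1) that permits this fill-in.

## IV. Counterexample

For $0\le t\le1$, let

$$
Y_t=\begin{bmatrix}
2+t&-1&0&0&1\\
-1&2+t&-1&0&0\\
0&-1&2+t&-1&0\\
0&0&-1&2+t&-1\\
1&0&0&-1&2+t
\end{bmatrix}.
$$

These matrices are positive definite, because

$$x^TY_0x=(x_1+x_5)^2+\sum_{i=1}^4(x_i-x_{i+1})^2$$

vanishes only at $x=0$. Delete the link $\{1,5\}$ and take the Markov blanket $R=\{1,2,4,5\}$. The blocks $\{1,5\}$, $\{2,4\}$, $\{3\}$ have the structure required in [1, Eqn. 6].

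### A. Results

Suppose $X$ is local and feasible, and put $D=Y_t-X\succeq0$. Row 3 of $D$ is zero, $D_{14}=D_{24}=D_{25}=0$, and $D_{15}=1$. For $u=(1,1,1,1,1)^T$ and $w=(-1,-1,1,1,1)^T$ this gives

$$u^TDu=w^TDw+4\ge4.$$

Since $u^TY_tu=4+5t$, we obtain

$$u^TXu\le5t.\tag{4}$$

*Feasibility fails at $t=0$.* Here (4) contradicts $X\succ0$. By Lemma 1 the reduced problem is infeasible.

*Optimality fails for small $t>0$.* The matrix $Y_t-(e_1+e_5)(e_1+e_5)^T$ is a path Laplacian plus $tI$. It is local and feasible, so the reduced problem is feasible.

By (4), every local feasible $X$ has an eigenvalue at most $t$. Also $X\preceq Y_t\preceq5I$. Hence $f_{Y_t}(X)\ge-\log(5^4t)$, which tends to infinity as $t\to0$. In contrast, with $\varepsilon=\lambda_{\min}(Y_0)$, the matrix $\varepsilon I$ is feasible for (1) and costs at most $5-5\log\varepsilon$ for every $t$. The excess KLD of the lifted solution is therefore unbounded.

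### B. The Original Arguments

The optimality proof in [1] takes the multiplier $X^{-1}-Y^{-1}$ [1, Eqn. 25]. Complementary slackness then requires

$$0=\operatorname{tr}\big((X^{-1}-Y^{-1})(Y-X)\big)=\sum_i\frac{(1-\mu_i)^2}{\mu_i},$$

where the $\mu_i>0$ are the eigenvalues of $Y^{-1}X$. This holds only for $X=Y$.

The feasibility proof proposes a point [1, Eqn. 49] whose difference from $S$ has a zero diagonal block next to the block $B_{12}$ of that paper. Such a difference is semidefinite only if $B_{12}=0$. A new argument is thus needed even on collapsible cuts.

## V. Conclusion

The CS reduction finds the best estimate among those that change $Y$ only inside the cut, if any such estimate exists. On a collapsible cut, one projection shows that it exists and is the global optimum. On the Markov blanket of a general graph, it may fail to exist or be arbitrarily far from optimal.

Collapsibility is the exact condition when $H$ and $R$ are fixed and the deleted links may vary. For a fixed set of deleted links we have an exact condition only when $\Gamma$ is chordal. For other graphs, a gap remains between the conditions of Theorems 1 and 2.

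## Appendix

Lemma 1 and Theorem 1 form the complete proof of the corrected reduction theorem. The remaining results examine its hypothesis.

***Lemma 1:*** For any cut, the lift (3) is a bijection from the feasible set of (2) onto the local feasible matrices of (1). It changes the cost by a constant.

*Proof:* Each local $X$ is the lift of exactly one $G$, namely the Schur complement of $A_{22}$ in $X$. So $X\succ0$ if and only if $G\succ0$, and $\det X=\det G\,\det A_{22}$.

Since $Y-X=\operatorname{diag}(S-G,0)$, we have $X\preceq Y$ if and only if $G\preceq S$. The zero constraints inside $R$ are the equalities in (2). The other zero constraints hold automatically, because there $X_{ij}=Y_{ij}=0$.

Finally, the $R\times R$ block of $Y^{-1}$ is $S^{-1}$, so

$$\operatorname{tr}(XY^{-1})=n-\operatorname{tr}\big((S-G)S^{-1}\big)=\operatorname{tr}(GS^{-1})+n-|R|.\qquad\blacksquare$$

***Theorem 1:*** Let $R$ be a collapsible cut.

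1. For every feasible $X$ there is a local feasible $X'\succeq X$.
2. The reduced problem is feasible, and the lift of its optimum is the optimum of the full problem.

*Proof Outline:* Project the discarded information onto the span of the omitted states and add that part back to $X$. This cannot raise the cost.

*Proof of 1:* Since $Y-X\succeq0$, there are vectors $d_1,\dots,d_n$ with $(Y-X)_{ij}=\langle d_i,d_j\rangle$. Both $Y$ and $X$ vanish on a forbidden pair with an end outside $R$, so

$$d_i\perp d_j\quad\text{for every forbidden }\{i,j\}\not\subseteq R.\tag{5}$$

Let $P$ be the orthogonal projector onto $\operatorname{span}\{d_k:k\notin R\}$, and define

$$X'_{ij}=X_{ij}+\langle Pd_i,Pd_j\rangle.$$

We have added a Gram matrix, so $X'\succeq X\succ0$. The matrix $Y-X'$ is the Gram matrix of the residuals $d_i-Pd_i$, so $X'\preceq Y$. The residuals vanish for $i\notin R$, so $X'$ is local.

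It remains to check the forbidden pairs inside $R$. For each component $C$ of $H-R$, let $P_C$ be the orthogonal projector onto $\operatorname{span}\{d_k:k\in C\}$. By (5) these spans are mutually orthogonal, so $P=\sum_CP_C$. For a forbidden pair $\{i,j\}\subseteq R$, it follows that

$$X'_{ij}=\sum_C\langle P_Cd_i,P_Cd_j\rangle.$$

By collapsibility, each $C$ is nonadjacent to $i$ or to $j$. Then (5) gives $P_Cd_i=0$ or $P_Cd_j=0$, so every term is zero.

*Proof of 2:* Let $X$ be the optimum of (1), and take $X'$ from part 1. The gradient of $f_Y$ at $X'$ is $Y^{-1}-(X')^{-1}$, which is negative semidefinite because $X'\preceq Y$. By convexity,

$$f_Y(X)-f_Y(X')\ \ge\ \operatorname{tr}\Big(\big((X')^{-1}-Y^{-1}\big)(X'-X)\Big)\ \ge\ 0.$$

The optimum is unique, so $X=X'$ is local. Lemma 1 now gives both assertions. ∎

Below, a *chordless cycle* is an induced cycle of length at least three, so triangles are included.

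***Theorem 2:*** Fix a graph $\Gamma$, a set $\mathcal I$ of its links and a cut $R$. Suppose a chordless cycle of $\Gamma$ contains a link of $\mathcal I$ and a state outside $R$.

1. For some $Y\succ0$ with graph $\Gamma$, the reduced problem is infeasible.
2. For every $M>0$ there is a $Y\succ0$ with graph $\Gamma$ whose reduced problem is feasible, but whose lifted solution exceeds the optimal cost by at least $M$.

*Proof Outline:* Place the example of Section IV on the cycle and give all other links small weights.

*Proof:* Number the cycle $1,\dots,k$, with $\{1,k\}\in\mathcal I$, and choose $p\notin R$ with $1<p<k$. Define $Y_0\succ0$ by

$$x^TY_0x=(x_1+x_k)^2+\sum_{i<k}(x_i-x_{i+1})^2+\sum_{i>k}x_i^2.$$

Let $N$ be the adjacency matrix of the links of $\Gamma$ that are not on the cycle. For $t\ge0$ and $\delta>0$, the matrix $Y=Y_0+tI+\delta N$ has graph exactly $\Gamma$.

Let $u$ be the indicator vector of the cycle, and let $w$ be $u$ with its first $p-1$ signs reversed. The cycle has no chord, so $u^TNu=0$ and $u^TYu=4+kt$. If $X$ is local and feasible and $D=Y-X$, then

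$$u^TDu-w^TDw=4\sum_{i<p\le j\le k}D_{ij}=4D_{1k}=4.$$

Here the terms with $j=p$ vanish by locality, and the other pairs except $\{1,k\}$ are non-links. Since $D\succeq0$, we get $u^TXu\le kt$, and hence

$$\lambda_{\min}(X)\le t.\tag{6}$$

For part 1, take $t=0$ and $\delta$ small enough that $Y\succ0$. Then (6) excludes every local feasible matrix.

For part 2, take $0<t\le1$ and $\delta=t/n$. The row sums of $\delta N$ are less than $t$, so $Y$ is strictly diagonally dominant and $Y_0\preceq Y\preceq6I$. With $v_{ij}=e_i+\operatorname{sign}(Y_{ij})e_j$, the matrix

$$Y-\sum_{\{i,j\}\in\mathcal I}|Y_{ij}|\,v_{ij}v_{ij}^T$$

is local, lies below $Y$ and vanishes on forbidden pairs. It is still strictly diagonally dominant with positive diagonal, so it is positive definite. Thus the reduced problem is feasible.

By (6), every local feasible matrix costs at least $-\log(6^{n-1}t)$. With $\varepsilon=\lambda_{\min}(Y_0)$, the feasible matrix $\varepsilon I$ costs at most $n-n\log\varepsilon$. The difference exceeds $M$ for small $t$. ∎

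***Corollary 1:*** Fix a graph $H$ and a nonempty set $R$ of states. Consider all CS problems that have sparsified graph $H$ and have $R$ as a cut. The following are equivalent.

- (a) The cut $R$ is collapsible.
- (b) The reduced problem is always feasible.
- (c) Whenever the reduced problem is feasible, its optimum lifts to the full optimum.

*Proof:* Theorem 1 shows that (a) implies (b) and (c). If (a) fails, some component $C$ of $H-R$ is adjacent to two states $i,j\in R$ that are nonadjacent in $H$. Take a shortest path from $i$ to $j$ with its interior in $C$. Let $\Gamma$ be $H$ with the link $\{i,j\}$ added, and let $\mathcal I$ consist of that link. The path and the link form a chordless cycle that leaves $R$. By Theorem 2, both (b) and (c) fail. ∎

A graph is *chordal* if all its chordless cycles are triangles. The last result, which is not used above, relies on the chordal decomposition theorem [11], [12]: a positive semidefinite matrix that vanishes on the non-links of a chordal graph is a sum of positive semidefinite matrices, each supported on a clique.

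***Corollary 2:*** Fix a chordal graph $\Gamma$, a set $\mathcal I$ of its links and a cut $R$. The conclusions of Theorem 1 hold for every $Y\succ0$ with graph $\Gamma$ if and only if $R$ contains every triangle through a link of $\mathcal I$. In particular, they hold on the Markov blanket.

*Proof:* Necessity follows from Theorem 2. For sufficiency, let $X$ be feasible and decompose $Y-X$ over the cliques of $\Gamma$. Form $X'$ by adding to $X$ the terms whose cliques contain no link of $\mathcal I$. These terms vanish on forbidden pairs, and all remaining cliques lie in $R$. So $X'\succeq X$ is local and feasible. This is part 1 of Theorem 1, and the proof of part 2 uses collapsibility only through part 1. ∎
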